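\documentclass[12pt,a4paper]{amsart}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\newcommand{\jij}{J_{i\leftarrow j}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hloc}{H^{1/2}_{\rm loc}}

\title[Variability in the small noise limit]{Trial-to-trial variability of infinite networks of Hopfield-like neurons in the small noise limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

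\begin{document}

\begin{abstract}
We run a random network of Hopfield-like neurons twice on a time interval $[0,T]$, with the same weights and initial potentials but independent Brownian motions of amplitude $\lambda$. We ask whether the two trials agree when first the number of neurons goes to infinity and then $\lambda\to0$. The neurons have a linear leak, the initial law is a nondegenerate Gaussian, and the weights are i.i.d.\ with four moments. The activity function $f$ is bounded, positive at $+\infty$ and regular outside a bounded interval; inside this interval it is only measurable.

The answer depends on half a derivative of $f$. The mean square distance between the trials is $O(\lambda^2)$ if and only if $f\in\Hloc$. It tends to zero if and only if an explicit Osgood integral diverges; otherwise an infinitesimal noise has a macroscopic effect at every positive time. The critical H\"older exponent is $1/2$. When $f$ has bounded variation, as for threshold neurons, the mean square distance at time $t>0$ is $\lambda^{2\theta(t)+o(1)}$. We compute $\theta(t)$ from the jumps of $f$ and the density of neurons that touch them with zero velocity.
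\end{abstract}

\maketitle
\tableofcontents

\noindent\textit{MSC2020 AMS classification: 60K35, 60G15, 92B20}

\section{Introduction}

We study how much of the activity of a large random network is caused by the noise in its neurons. Hopfield considered both threshold neurons \cite{H82} and neurons with a graded response \cite{H84}. Sompolinsky, Crisanti and Sommers \cite{SCS} gave the latter independent random weights and derived mean-field equations in which each neuron receives a self-consistent Gaussian input.

Ben Arous and Guionnet \cite{BG,G} proved such a limit for noisy spins with linear interactions and Gaussian weights. They also considered several replicas sharing the same weights. The Gaussian assumption was removed by Dembo, Lubetzky and Zeitouni \cite{DLZ}. Recently Arnese and Hu \cite{AH} obtained rates of convergence, and Touboul \cite{T} treated bounded Lipschitz activity functions with sub-Gaussian weights. In these works the noise level is fixed.

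Faugeras and Tanr\'e \cite{FT} expressed the effective input of the limit neuron as an explicit function of one Brownian motion. That Brownian motion mixes the noise of the neurons with the randomness of the network, and their formula remains random when the noise level $\lambda$ tends to $0$. This suggests a question: is the remaining randomness entirely due to the weights and the initial state, or does part of it still come from the noise? For a Lipschitz activity function $f$, the class covered by their uniqueness proof, Gronwall's lemma shows that the noise has an effect of order $\lambda$. It says nothing about threshold neurons.

The physics literature indicates that this case is delicate. The Lyapunov exponent of a sigmoidal network is predicted to diverge logarithmically with the gain \cite{SCS,CS}. In networks of binary units, two replicas are predicted to separate in finite time however close they start \cite{VS,KKDH}. We know of no rigorous result of this kind for continuous-time rate networks, and of no criterion on $f$, even a conjectured one.

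Several of the ideas below come from other settings. The survival of a vanishing noise, detected with two copies of the system, is known in turbulent transport as spontaneous stochasticity \cite{BGK,LR}. H\"older exponents that decay exponentially in time are a feature of log-Lipschitz flows \cite{BC}. Champagnat and Jabin \cite[Section 3]{CJ} showed by an example that, because of turning points, their stability estimates for Newton's equation require half a derivative of the force.

In this article we answer the question for neurons with a linear leak and Gaussian initial potentials, under the hypotheses of Section~\ref{sec:models}. We find a necessary and sufficient condition on $f$ for the effect of the noise on the infinite network to vanish with $\lambda$. For threshold neurons it does vanish, as a power of $\lambda$ whose exponent decreases with time, and we identify this exponent.

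Section~\ref{sec:models} describes the network and the problem. Section~\ref{sec:results} recalls the representation of \cite{FT} and states our results. Section~\ref{sec:mf} is preparatory and establishes the mean-field limit for non-Lipschitz $f$. Section~\ref{sec:growth} contains the main estimate and the proof of the criterion. Section~\ref{sec:special} treats functions with jumps and H\"older functions.

\section{The models}\label{sec:models}

\subsection{Single neuron}
We use the H-model of \cite{FT} on a fixed interval $[0,T]$. The potential of a neuron receiving an input $h\in L^2([0,T])$ obeys
\begin{equation}\label{eq:single}
dX_t=(-\alpha X_t+h_t)\,dt+\lambda\,dB_t,\qquad \text{Law of }X_0=\mu_0 .
\end{equation}
Throughout, $\alpha>0$, $0\le\lambda\le1$, and $\mu_0$ is Gaussian with variance $v_0>0$. The activity of the neuron is $f(X_t)$. We make two hypotheses on $f$.
\begin{description}
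\item[(H1)] $f$ is Borel and bounded, and $\liminf_{x\to+\infty}f(x)>0$.
\item[(H2)] $f$ is not a.e.\ constant, and outside some bounded interval it is locally absolutely continuous with a square integrable derivative.
\end{description}
They hold for the usual sigmoids, for the Heaviside and sign functions, and for any bounded Borel modification of these on a bounded interval.

\subsection{Network of neurons}
Let $J\in\R$ and $\sigma>0$. The weights are
\[
\jij=\frac JN+\frac{\sigma}{\sqrt N}\,\zeta_{ij},
\]
where the $\zeta_{ij}$ are independent copies of a fixed variable with mean $0$, variance $1$ and a finite fourth moment. We write $\mathbf J$ for the matrix of the weights. For $\lambda>0$ the network is
\begin{equation}\label{eq:network}
dX^i_t=\Big(-\alpha X^i_t+\sum_{j=1}^N\jij f(X^j_t)\Big)dt+\lambda\,dB^i_t,\qquad 1\le i\le N,
\end{equation}
started from $\mu_0^{\otimes N}$ independently of $\mathbf J$. Given $\mathbf J$ the interaction is bounded, so Girsanov's theorem provides a weak solution, unique in law.

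\subsection{Statement of the problem}
A second trial is a solution $(\bar X^i)$ of \eqref{eq:network} with the same weights and initial potentials, driven by Brownian motions $(\bar B^i)$ independent of $(B^i)$. Given the weights and the initial potentials, the two trials are independent and have the same law. Put
\[
\bX^i=(X^i,\bar X^i),\qquad \hat\mu_N=\frac1N\sum_{i=1}^N\delta_{\bX^i}.
\]
We want to know for which $f$ the measure $\lim_N\hat\mu_N$ concentrates on the diagonal as $\lambda\to0$, and at what rate.

Below, $c$ and $C$ are positive constants that may depend on $T,\alpha,J,\sigma,\mu_0$ and $f$, but not on $\lambda$. We write $\jp k=(1+k^2)^{1/2}$ and $\hat g(k)=\int g(x)e^{-ikx}dx$.

\section{Results}\label{sec:results}

\subsection{The results of Faugeras and Tanr\'e \cite{FT}}
The limit law of one trial is described in \cite[Section 4]{FT} by a Gaussian average of Girsanov densities. Equivalently, it is the law of the solution of
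\begin{equation}\label{eq:mf1}
\begin{cases}
dX_t=(-\alpha X_t+G_t)\,dt+\lambda\,dB_t,\qquad \text{Law of }X_0=\mu_0,\\
\E G_t=m_\lambda(t)=J\,\E f(X_t),\\
\cov(G_t,G_s)=K_\lambda(t,s)=\sigma^2\,\E[f(X_t)f(X_s)],
\end{cases}
\end{equation}
where $G$ is Gaussian and $X_0,G,B$ are independent. By solving a Volterra equation, these authors replace the pair $(G,B)$ by a single Brownian motion $W$ and an effective input that is an affine function of $W$. For $f=1$ this input is
\[
J+\lambda\sigma^2\int_0^t\frac{dW_s}{\lambda^2+\sigma^2s},
\]
see \cite[Section 5]{FT}. For $t>0$ its variance tends to $\sigma^2$ as $\lambda\to0$, although two trials of this network differ by $O(\lambda)$. Dependence on $W$ is therefore not the same thing as sensitivity to the noise.

\subsection{The limit of two trials}
The next two propositions define the objects that appear in our theorems. We prove them because we need them for non-Lipschitz $f$.

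\begin{proposition}\label{prop:one}
Assume {\rm(H1)}. For each $\lambda\in[0,1]$ the system \eqref{eq:mf1} has a solution, unique in law, and $(m_\lambda,K_\lambda)\to(m_0,K_0)$ uniformly as $\lambda\to0$. For $\lambda=0$, the potential and its velocity $(X_t,G_t-\alpha X_t)$ have a nondegenerate Gaussian density, denoted by $p_t(x,y)$.
\end{proposition}

\begin{proposition}\label{prop:two}
Assume {\rm(H1)} and let $\lambda\in(0,1]$. Then $\hat\mu_N$ converges weakly, in probability, to the law of the unique solution $(X,\bar X)$ of the following system. Both $(X,G,B)$ and $(\bar X,\bar G,\bar B)$ solve \eqref{eq:mf1}, with $\bar X_0=X_0$. The pair $(G,\bar G)$ is Gaussian, $X_0$, $(G,\bar G)$, $B$, $\bar B$ are independent, and
\[
\cov(G_t,\bar G_s)=\sigma^2\,\E[f(X_t)f(\bar X_s)].
\]
\end{proposition}

We define the \emph{variability} of the infinite network and its running maximum by
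\[
V_\lambda(t)=\tfrac12\E(X_t-\bar X_t)^2,\qquad V^*_\lambda(t)=\max_{s\le t}V_\lambda(s).
\]
The empirical law of the differences $X^i_t-\bar X^i_t$ thus converges to $\mathcal N(0,2V_\lambda(t))$.

\subsection{Statement of the results}
Under (H1) and (H2) the distribution $f'$ belongs to $H^{-1}(\R)$. For $r>0$ and $\nu\in H^{-1}(\R)$ set
\begin{equation}\label{eq:Omega}
w_r(k)=\frac{1-e^{-rk^2}}{k^2\jp k},\qquad \|\nu\|_r^2=\int|\hat\nu(k)|^2w_r(k)\,dk,\qquad \Omega(r)=\|f'\|_r^2 .
\end{equation}
One may think of $\Omega(r)/r$ as the energy of half a derivative of $f$, seen at resolution $\sqrt r$. Our first result compares $V_\lambda$ with the solution of $\dot V=\lambda^2+\Omega(V)$.

\begin{theorem}\label{thm:main}
Assume {\rm(H1)} and {\rm(H2)}.
\begin{enumerate}
\item[(a)] There are $c,C,r_0,\lambda_0>0$ such that, if $0<\lambda\le\lambda_0$, $t\le T$ and $V_\lambda^*(t)\le r_0$,
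\[
ct\le\int_0^{V_\lambda(t)}\frac{dr}{\lambda^2+\Omega(r)}\le Ct .
\]
\item[(b)] If
\begin{equation}\label{eq:osgood}
\int_0^1\frac{dr}{\Omega(r)}=\infty,
\end{equation}
then $V^*_\lambda(T)\to0$ as $\lambda\to0$. Otherwise $\liminf_{\lambda\to0}V_\lambda(t)>0$ for every $t\in(0,T]$.
\item[(c)] If $f\in\Hloc$, then $c\lambda^2t\le V_\lambda(t)\le C\lambda^2t$ on $[0,T]$. Otherwise $V_\lambda(t)/\lambda^2\to\infty$ as $\lambda\to0$ for every $t\in(0,T]$.
\end{enumerate}
\end{theorem}

A step function just fails to be in $\Hloc$. Our second result gives the exact exponent in that case.

\begin{theorem}\label{thm:bv}
Assume {\rm(H1)}, {\rm(H2)} and that $f$ is locally of bounded variation. Let
\[
\Gamma(s)=\sigma^2\sum_{x\in\R}\big(f(x+)-f(x-)\big)^2\,p_s(x,0).
\]
Then for every $t\in(0,T]$
\[
\lim_{\lambda\to0}\frac{\log V_\lambda(t)}{\log\lambda^2}=\theta(t):=\exp\Big(-\int_0^t\Gamma(s)\,ds\Big).
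\]
\end{theorem}

In particular the variability vanishes when $f$ is monotone. Both alternatives of Theorem~\ref{thm:main}(b) occur among continuous functions.

\begin{corollary}\label{cor:holder}
If $f$ satisfies {\rm(H1)}, {\rm(H2)} and is $\frac12$-H\"older, then $V^*_\lambda(T)\to0$. For each $\beta\in(0,\frac12)$ there is a $\beta$-H\"older $f$ satisfying {\rm(H1)} and {\rm(H2)} such that, for all small $t>0$,
\[
c\,t^{2/(1-2\beta)}\le\liminf_{\lambda\to0}V_\lambda(t)\le\limsup_{\lambda\to0}V_\lambda(t)\le C\,t^{2/(1-2\beta)} .
\]
\end{corollary}

\begin{remark}
The limit $N\to\infty$ is always taken first. When \eqref{eq:osgood} fails, we do not prove that $V_\lambda(t)$ converges. The proofs use the Gaussianity of the limit law, so they do not cover the confined S-model of \cite{FT}.
\end{remark}

\section{The mean-field equations of one and two trials}\label{sec:mf}

Only (H1) is used in this section.

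\subsection{Two Gaussian lemmas}

\begin{lemma}\label{lem:eta}
For each $C_0\ge1$ there is a bounded nondecreasing function $\eta$ with $\eta(0+)=0$ such that
\[
\E(f(U)-f(U'))^2\le\eta\big(\E(U-U')^2\big)
\]
whenever $U,U'$ are Gaussian with means in $[-C_0,C_0]$ and variances in $[1/C_0,C_0]$.
\end{lemma}
\begin{proof}
The densities of all such variables are dominated by one integrable function $q$. Approximate $f$ in $L^2(q\,dx)$ by Lipschitz functions.
\end{proof}

\begin{lemma}\label{lem:nondeg}
Let $s,t\in[0,T]$, $U=e^{-\alpha t}(X_0+Y)$ and $U'=e^{-\alpha s}(X_0+Y')$. Suppose that $(Y,Y')$ is independent of $X_0$, that $\var Y'\le C$, and that $\var(Y-Y')\ge c\ell^2$ with $\ell\ge|t-s|$. Then, for a constant $c'>0$ and all real $k,k'$,
\[
\var(kU-k'U')\ge c'\big((k-k')^2+\ell^2k^2\big).
\]
\end{lemma}
\begin{proof}
Put $y=ke^{-\alpha t}$ and $x=y-k'e^{-\alpha s}$. The left hand side equals
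\[
v_0x^2+\var\big(xY'+y(Y-Y')\big).
\]
By the triangle inequality it is at least a constant times $x^2+y^2\var(Y-Y')$. Finally $k-k'=e^{\alpha s}x+k(1-e^{-\alpha(t-s)})$, so that $(k-k')^2\le C(x^2+\ell^2y^2)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:one}}
As in \cite{FTC,FT}, we look for a fixed point in the mean and covariance. Let $\mathcal K$ be the set of pairs $(m,K)$ of a continuous function and a continuous covariance with $|m|\le|J|\|f\|_\infty$ and $|K|\le\sigma^2\|f\|_\infty^2$. Given such a pair, take an input $G$ with these parameters and put
\[
X_t=e^{-\alpha t}(X_0+Y_t),\qquad Y_t=\int_0^te^{\alpha u}(G_u\,du+\lambda\,dB_u),
\]
\[
\Lambda_\lambda(m,K)=\big(J\,\E f(X_t),\ \sigma^2\E[f(X_t)f(X_s)]\big).
\]
We have $\E Y_t^2\le C$, $\var X_t\ge c$ and $\E(X_t-X_s)^2\le C|t-s|$. By Lemma~\ref{lem:eta}, $\Lambda_\lambda$ maps $\mathcal K$ into itself, and the parameters of any solution of \eqref{eq:mf1} belong to $\mathcal K$.

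By (H1) and Chebyshev's inequality there is a constant $x_*$ such that
\begin{equation}\label{eq:pos}
\E[f(X_u)\mid X_0]\ge c\quad\text{on }\{X_0\ge x_*\},\qquad 0\le u\le T.
\end{equation}
Jensen's inequality then shows that $\Lambda_\lambda$ takes its values in the closed set $\mathcal K_*\subset\mathcal K$ defined, for some $c_*>0$, by
\begin{equation}\label{eq:Kstar}
\int_s^t\!\!\int_s^te^{\alpha(u+u')}K(u,u')\,du\,du'\ge c_*(t-s)^2,\qquad s\le t .
\end{equation}

\noindent\textbf{Contraction.} For $\gamma>0$ we use on $\mathcal K_*$ the distance given by the norm
\[
\sup_{s\le t\le T}e^{-\gamma t}\big(|m(t)|+|K(t,s)|\big).
\]
Take two elements at distance $\delta$, and $s<t$. The corresponding means and variances of $X_s$ and $X_t$ differ by at most $Ce^{\gamma t}\delta/\gamma$. Since these variances are bounded below, the same bound holds for the expectations of $f$ and $f^2$ at these two times. By polarisation it remains to compare the two values of $\E(f(X_t)-f(X_s))^2$.

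Let $\ell^2=(t-s)^2+\lambda^2(t-s)$ and $\xi=(X_s,(X_t-X_s)/\ell)$. The mean of $\xi$ is bounded. Its covariance matrix lies between $c\,{\rm Id}$ and $C\,{\rm Id}$, by \eqref{eq:Kstar} and Lemma~\ref{lem:nondeg}. Each coordinate of $\xi$ depends on $G$ through a term $\int_0^tg(u)G_u\,du$ with $\int|g|\le C$ and $|g|\le C/\ell$. Hence the two means and the two covariances of $\xi$ differ by at most
\[
\delta'=Ce^{\gamma t}\delta\min\big(1,1/(\gamma\ell^2)\big).
\]
The two densities of $\xi$ therefore differ by at most $C\delta'q_*$, where $q_*$ is a fixed isotropic Gaussian density on $\R^2$. Integrating against $(f(x+\ell y)-f(x))^2$ and applying Lemma~\ref{lem:eta} gives the bound $C\delta'\eta(C\ell^2)$. The Lipschitz constant of $\Lambda_\lambda$ on $\mathcal K_*$ is thus at most
\[
C/\gamma+C\sup_{\ell>0}\ \eta(C\ell^2)\min\big(1,1/(\gamma\ell^2)\big).
\]
This is less than $1/2$ for some $\gamma$ independent of $\lambda\in[0,1]$, which proves existence and uniqueness.

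By Lemma~\ref{lem:eta}, $\Lambda_\lambda(m_0,K_0)\to\Lambda_0(m_0,K_0)$ uniformly, so the fixed points converge. Finally $\var G_t\ge c$ by \eqref{eq:Kstar}, and $X_0$ is independent of $G$, so $(X_t,G_t)$ is nondegenerate.\qed

\medskip
We record a consequence of the uniform convergence of $(m_\lambda,K_\lambda)$ to a continuous limit. Let $\lambda_n\to0$, $t_n\to t$ and $0<\tau_n\le t_n$, with $\tau_n\to0$ and $\lambda_n^2/\tau_n\to0$. Then the solution with noise level $\lambda_n$ satisfies
\begin{equation}\label{eq:velocity}
\Big(X_{t_n},\frac{X_{t_n}-X_{t_n-\tau_n}}{\tau_n}\Big)\longrightarrow p_t(x,y)\,dx\,dy\quad\text{in law}.
\end{equation}
Indeed, the quotient is the average of $G-\alpha X$ over $[t_n-\tau_n,t_n]$ plus a centred term of variance $\lambda_n^2/\tau_n$.

\subsection{Proof of Proposition~\ref{prop:two}}
Here $\lambda>0$ is fixed.

\medskip\noindent\textbf{Uniqueness.} The laws of $X$ and $\bar X$ are given by Proposition~\ref{prop:one}, so we only have to determine
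\[
V(t,s)=\cov(X_t,X_s)-\cov(X_t,\bar X_s).
\]
Let $F_{t,s}(v)=\E[f(U)f(U')]$, where $(U,U')$ is Gaussian, with the marginals of $(X_t,X_s)$ and with covariance $\cov(X_t,X_s)-v$. Put $D(t,s)=F_{t,s}(0)-F_{t,s}(V(t,s))$. The equations give
\begin{equation}\label{eq:V}
e^{\alpha(t+s)}V(t,s)=\lambda^2\int_0^{t\wedge s}e^{2\alpha u}du+\sigma^2\int_0^t\!\!\int_0^se^{\alpha(u+u')}D(u,u')\,du'du .
\end{equation}
When $(U,U')$ has a density $q$, Price's formula \cite{P} reads
\begin{equation}\label{eq:price}
-F_{t,s}'(v)=\iint f(x)f(y)\,\partial_x\partial_yq(x,y)\,dx\,dy .
\end{equation}
The contributions of $X_0$, $B$ and $\bar B$ show that the covariance matrix of $(X_t,\bar X_s)$ is at least $c\lambda^2(t+s)\,{\rm Id}$. Hence $|F'_{t,s}|\le C/(\lambda^2(t+s))$ between the values of $V(t,s)$ for two solutions. If $d(t)$ is the supremum over $[0,t]^2$ of the absolute difference of these values, \eqref{eq:V} gives
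\[
d(t)\le\frac C{\lambda^2}\int_0^t\!\!\int_0^t\frac{d(u\vee u')}{u+u'}\,du\,du'\le\frac{2C}{\lambda^2}\int_0^td(u)\,du ,
\]
so $d=0$.

\medskip
We now show that $\hat\mu_N$ is tight and that its limit points solve the system. This also proves existence. Let $\mathcal H=L^2([0,T];\R^2)$, with norm $\|\cdot\|$, and let $f$ act on each coordinate of $\R^2$. For $h\in\mathcal H$, let $P_h$ be the law of two neurons \eqref{eq:single} with input $h$, a common initial value and independent noises. Draw one more independent row of weights $(J_{0\leftarrow j})_j$ and set
\[
\bG^i=\sum_{j=1}^N\jij f(\bX^j),\qquad 0\le i\le N.
\]
For $1\le i\le N$ put $\mathbf B^i=(B^i,\bar B^i)$ and
\[
Z^i(h)=\exp\Big(\frac1\lambda\int_0^T(h-\bG^i)\cdot d\mathbf B^i-\frac{\|h-\bG^i\|^2}{2\lambda^2}\Big).
\]
If $h$ is bounded and deterministic, or if $h=\bG^0$, Girsanov's theorem applies conditionally on the weights. Under $Z^i(h)\PP$ the input of neuron $i$ is then replaced by $h$.

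\medskip\noindent\textbf{Tightness.} Under the fourth moment assumption, the operator norm of $(\zeta_{ij}/\sqrt N)$ tends to $2$ \cite{YBK}. So $E_N=\{\|\mathbf J\|_{\rm op}\le|J|+3\sigma\}$ has probability tending to $1$. By exchangeability, $\E[\|\bG^1\|^2\mid E_N]\le C$. Using the density $Z^1(0)$, we see that the law of $\bX^1$ given $E_N$ has relative entropy at most $C/\lambda^2$ with respect to $P_0$. It therefore gives uniformly small mass to sets of small $P_0$-measure.

By Lusin's theorem, the map $x\mapsto f(x)\in\mathcal H$ is continuous on compact sets of paths of $P_0$-measure arbitrarily close to $1$. It follows that $(\bX^1,f(\bX^1))$ is tight. So is the empirical measure $\bar\mu_N$ of the pairs $(\bX^i,f(\bX^i))$, and its limit points are carried by the graph of this map. For every orthogonal projection $\Pi$ of $\mathcal H$,
\begin{equation}\label{eq:proj}
\E\big[\|\Pi\bG^0\|^2\mid(\bX^j)_j\big]\le\frac{J^2+\sigma^2}N\sum_j\|\Pi f(\bX^j)\|^2 .
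\end{equation}
Projecting on the tails of an orthonormal basis shows that $\bG^0$ is tight in $\mathcal H$.

\medskip\noindent\textbf{A deterministic input.} Let $h$ be bounded and deterministic, and let $\varphi$ be a Borel function of the path with values in $[0,1]$. We claim that
\begin{equation}\label{eq:lln}
\frac1N\sum_{i=1}^NZ^i(h)\varphi(\bX^i)\longrightarrow P_h(\varphi)\quad\text{in }L^1 .
\end{equation}
The summands $\xi_i$ are exchangeable and nonnegative. By Girsanov's theorem, $\E\xi_1=P_h(\varphi)$ and $\E\xi_1\xi_2=P_h(\varphi)^2$. Under $Z^1(h)\PP$ the first row of $\mathbf J$ is independent of the trajectories, so $\|\bG^1\|^2$ has bounded expectation. Hence $\E[Z^1(h)\log Z^1(h)]$ is bounded and $\xi_1$ is uniformly integrable in $N$. The variance of $N^{-1}\sum_i(\xi_i\wedge L)$ is at most $L^2/N+P_h(\varphi)^2-(\E[\xi_1\wedge L])^2$. Letting $N\to\infty$ and then $L\to\infty$ proves \eqref{eq:lln}.

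\medskip\noindent\textbf{Exchanging two rows.} Let $Z=Z^1(\bG^0)$. Passing from $\PP$ to $Z\PP$ exchanges rows $0$ and $1$ and preserves the law of the trajectories. Thus, for every symmetric function $\Phi$ of $(\bX^j)_j$ with $|\Phi|\le1$,
\begin{equation}\label{eq:swap}
\E[\Phi\,\hat\mu_N(\varphi)]=\E[\Phi\,Z\,\varphi(\bX^1)] .
\end{equation}
The norm $\|\bG^0-\bG^1\|$ has the same law under both measures and is bounded in probability. So $\log Z$ is bounded in probability under $Z\PP$, and $Z$ is uniformly integrable in $N$.

Fix $\eps>0$ and a uniform time grid. On each cell, replace $\bG^0$ by its average over the preceding cell, and by $0$ on the first cell. This operation preserves adaptedness and, as the mesh tends to $0$, converges to the identity uniformly on compact subsets of $\mathcal H$. The error is therefore small in probability, uniformly in $N$, and so is its stochastic integral against $\mathbf B^1$. Now truncate and round the finitely many averages. We obtain a function $h^N$ of $\bG^0$, with values in a finite set of step functions that does not depend on $N$, such that
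\[
\PP\big(\|\bG^0-h^N\|+|\log Z-\log Z^1(h^N)|>\eps\big)\le\eps .
\]
Here $Z^1(h^N)$ is the value at $h^N$ of $h\mapsto Z^1(h)$. Exchangeability and \eqref{eq:lln} give, uniformly in $\Phi$,
\[
\E[\Phi\,Z^1(h^N)\varphi(\bX^1)]=\E[\Phi\,P_{h^N}(\varphi)]+o(1).
\]
In particular $\E Z^1(h^N)\to1=\E Z$. Therefore
\[
\limsup_N\E|Z-Z^1(h^N)|=2\limsup_N\E(Z-Z^1(h^N))_+ ,
\]
which tends to $0$ with $\eps$ by the uniform integrability of $Z$. Pinsker's inequality gives $|P_h(\varphi)-P_{h'}(\varphi)|\le\|h-h'\|/\lambda$. We insert these estimates in \eqref{eq:swap}, let $\eps\to0$, and take for $\Phi$ the sign of the following difference. The result is
\begin{equation}\label{eq:selfcons}
\hat\mu_N(\varphi)-\E\big[P_{\bG^0}(\varphi)\mid(\bX^j)_j\big]\longrightarrow0\quad\text{in }L^1 .
\end{equation}

\medskip\noindent\textbf{Identification of the limit.} The conditional law of $\bG^0$ depends only on $\bar\mu_N$. Along a subsequence we may assume, by Skorokhod's theorem, that $\bar\mu_N$ converges almost surely. Let $\mu$ be the limit of $\hat\mu_N$. By Lindeberg's theorem and \eqref{eq:proj}, the conditional law of $\bG^0$ converges to the Gaussian law $\gamma_\mu$ on $\mathcal H$ with mean $J\int f(x)\,d\mu$ and covariance $\sigma^2\int f(x)\otimes f(x)\,d\mu$. Applying \eqref{eq:selfcons} to a countable determining family of continuous $\varphi$, we get $\mu=\int P_h\,\gamma_\mu(dh)$ almost surely. This is the system in the statement.\qed

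\section{The growth of the variability}\label{sec:growth}

From now on (H1) and (H2) hold. By uniqueness, $(X,\bar X)$ and $(\bar X,X)$ have the same law. Hence
\[
V(t,s)=\tfrac12\E[(X_t-\bar X_t)(X_s-\bar X_s)],
\]
and $D$ is given by the same formula with $f(X)$ and $f(\bar X)$. Both are continuous covariances, and $V(t,t)=V_\lambda(t)$. By \eqref{eq:V} there is a constant $R\ge1$ such that
\begin{equation}\label{eq:trivial}
c\lambda^2t\le V_\lambda(t)\le R .
\end{equation}
For $0<\eps\le1$ define
\[
D^\eps(t,s)=F_{t,s}(0)-F_{t,s}(\eps V(t,s)),\qquad I^\eps_\lambda(t)=2\int_0^te^{-\alpha(t-s)}D^\eps(t,s)\,ds .
\]
Differentiating \eqref{eq:V} along the diagonal gives
\begin{equation}\label{eq:ode}
\dot V_\lambda=\lambda^2-2\alpha V_\lambda+\sigma^2I^1_\lambda .
\end{equation}
The values $\eps<1$ will only be used to show that two trials cannot meet again after they have separated.

The term $I^1_\lambda(t)$ depends on the whole past. The central estimate of the article says that, when $f$ is rough and the variability is small, it depends to leading order only on the present value $V_\lambda(t)$. Put $\rho_t(x)=\sqrt{p_t(x,0)}$, which is a positive Gaussian function.

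\begin{proposition}\label{prop:key}
Assume that $f\notin\Hloc$. Let $\lambda_n,\eps_n\in(0,1]$ and $t_n\in(0,T]$ satisfy
\[
\lambda_n\to0,\qquad t_n\to t,\qquad V^*_{\lambda_n}(t_n)=O(V_{\lambda_n}(t_n)),\qquad r_n:=\eps_nV_{\lambda_n}(t_n)\to0 .
\]
Then
\[
I^{\eps_n}_{\lambda_n}(t_n)=\|\rho_tf'\|_{r_n}^2+o\big(\lambda_n^2+\Omega(r_n)\big).
\]
\end{proposition}

The proof relies on some properties of the norms \eqref{eq:Omega} and on a Fourier representation of $D^\eps$, which we establish first.

\subsection{The norms $\|\cdot\|_r$}
Fix $\chi\in C_c^\infty$ equal to $1$ near the interval in (H2). Then $f'=(\chi f)'+((1-\chi)f)'$, with $\chi f$ and $((1-\chi)f)'$ in $L^2$. So $\psi=\widehat{f'}$ satisfies
\begin{equation}\label{eq:psi}
\int|\psi(k)|^2\jp k^{-2}dk<\infty,
\end{equation}
and $\int|\psi|^2\jp k^{-1}dk$ is finite if and only if $f\in\Hloc$.

\begin{lemma}\label{lem:norms}
The following hold for $0<r\le R$, with constants independent of $r$.
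\begin{enumerate}
\item[(i)] $\Omega$ is increasing and concave, and $\Omega(r)\ge cr$. As $r\downarrow0$ we have $\Omega(r)=o(\sqrt r)$, and $\Omega(r)/r$ increases to a limit that is finite if and only if $f\in\Hloc$.
\item[(ii)] $w_r(k+a)\le C\jp a^3w_r(k)$. For fixed $a$, $w_r(k+a)/w_r(k)\to1$ as $|k|\to\infty$, uniformly in $r$.
\item[(iii)] For every Borel set $A$ and every function $\kappa\ge0$,
\[
\int_A\!\int|\psi(k)\psi(k-a)|\,w_r(k)\kappa(a)\,da\,dk\le C\Big(\Omega(r)\int_A|\psi|^2w_r\Big)^{1/2}\int\kappa(a)\jp a^{3/2}da .
\]
\item[(iv)] If $\rho$ is a positive Schwartz function, then $\|\rho f'\|_r^2\le C_\rho\,\Omega(r)$ and $\Omega(r)\le C_\rho(\|\rho f'\|_r^2+r)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Up to universal constants,
\begin{equation}\label{eq:w}
w_r(k)\asymp\frac r{(1+rk^2)\jp k}.
\end{equation}
The map $r\mapsto w_r(k)$ is increasing and concave, and $w_r(k)/r\uparrow1/\jp k$ as $r\downarrow0$. Moreover $w_r(k)\le C\sqrt r\jp k^{-2}$. Since $\psi\ne0$, (i) follows from \eqref{eq:psi} by monotone and dominated convergence.

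Part (ii) follows from \eqref{eq:w} and from $|\partial_k\log w_r|\le3/|k|$. It shows that translation by $a$ has norm at most $C\jp a^{3/2}$ on $L^2(w_r\,dk)$. This gives (iii) by the Cauchy--Schwarz inequality. It also shows, by Minkowski's inequality, that multiplication by a Schwartz function is bounded for $\|\cdot\|_r$, which is the first half of (iv). For the second half, write $f'=(\chi/\rho)\rho f'+(1-\chi)f'$. The last term is in $L^2$, and $w_r\le r$.
\end{proof}

\subsection{A Fourier representation}
Let $\phi_{t,s}(k,k')=\E e^{i(kX_t-k'X_s)}$ and
\[
n^\eps_{t,s}(k,k')=\phi_{t,s}(k,k')\,\frac{1-e^{-kk'\eps V(t,s)}}{kk'} .
\]

\begin{lemma}\label{lem:fourier}
For $s\ne t$,
\begin{equation}\label{eq:fourier}
D^\eps(t,s)=\frac1{4\pi^2}\iint\psi(k)\overline{\psi(k')}\,n^\eps_{t,s}(k,k')\,dk\,dk' .
\end{equation}
If $\eps|V(t,s)|\le r\le R$, then
\begin{equation}\label{eq:kernel}
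|n^\eps_{t,s}(k,k-a)|\le\frac{Cr}{1+rk^2}\,e^{-ca^2-c(t-s)^2k^2}.
\end{equation}
If $\eps|V(t,s)|\le r\le R$ for all $s\le t'$, then
\begin{equation}\label{eq:upper}
\int_0^{t'}|D^\eps(t,s)|\,ds\le C\,\Omega(r).
\end{equation}
\end{lemma}
\begin{proof}
Write $X_t=e^{-\alpha t}(X_0+Y_t)$ and $\bar X_t=e^{-\alpha t}(X_0+\bar Y_t)$. We have $\var(Y_t-Y_s)\ge c(t-s)^2$ by \eqref{eq:Kstar}. Also
\[
\var(Y_t-\bar Y_s)\ge\sigma^2\,\E\Big(\int_0^te^{\alpha u}f(X_u)\,du-\int_0^se^{\alpha u}f(\bar X_u)\,du\Big)^2\ge c(t-s)^2 .
\]
The last inequality follows from Jensen's inequality and \eqref{eq:pos}, since $X$ and $\bar X$ have the same law given $X_0$. Lemma~\ref{lem:nondeg} thus applies to both $(X_t,X_s)$ and $(X_t,\bar X_s)$, with $\ell=|t-s|$.

For $v$ between $0$ and $V(t,s)$, the covariance matrix of the pair $(U,U')$ defining $F_{t,s}(v)$ is a convex combination of those of these two pairs. Moreover $\E e^{i(kU-k'U')}=\phi_{t,s}(k,k')e^{-kk'v}$. Therefore
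\begin{equation}\label{eq:gauss}
|\phi_{t,s}(k,k')|\,e^{-kk'v}\le e^{-c(k-k')^2-c(t-s)^2k^2}.
\end{equation}
The right hand side of \eqref{eq:price} is the pairing of $f'\otimes f'$ with $q$, so
\[
-F'_{t,s}(v)=\frac1{4\pi^2}\iint\psi(k)\overline{\psi(k')}\,\phi_{t,s}(k,k')e^{-kk'v}\,dk\,dk' .
\]
Integrating in $v$, which \eqref{eq:gauss} allows, gives \eqref{eq:fourier}.

Let $k'=k-a$. The inequality $|e^{-x}-e^{-y}|\le e^{-(x\wedge y)}\min(1,|x-y|)$ and \eqref{eq:gauss} give
\[
|n^\eps_{t,s}(k,k')|\le\min\big(r,1/|kk'|\big)\,e^{-ca^2-c(t-s)^2k^2}.
\]
Since $1+rk^2\le1+2r|kk'|+ra^2$, this proves \eqref{eq:kernel}. The integral in $s$ of the right hand side of \eqref{eq:kernel} is at most $Cw_r(k)e^{-ca^2}$, by \eqref{eq:w}. Lemma~\ref{lem:norms}(iii) now gives \eqref{eq:upper}.
\end{proof}

We have $|V(s,u)|\le V^*_\lambda(t)$ for $s,u\le t$. Combining \eqref{eq:upper} with \eqref{eq:ode}, and with the derivative of \eqref{eq:V} in $s$, we obtain for $s\le t$
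\begin{align}
|\dot V_\lambda(t)|&\le C\big(\lambda^2+\Omega(V^*_\lambda(t))\big),\label{eq:dotV}\\
|V(t,s)-V_\lambda(t)|&\le C(t-s)\big(\lambda^2+\Omega(V^*_\lambda(t))\big).\label{eq:lip}
\end{align}

\subsection{Proof of Proposition~\ref{prop:key}}
We write $\lambda,\eps,r$ for $\lambda_n,\eps_n,r_n$. Constants may now depend on the bound on $V^*_\lambda(t_n)/V_\lambda(t_n)$. Set
\[
b_n=\frac{\lambda^2+\Omega(r)}r ,
\]
which tends to infinity by Lemma~\ref{lem:norms}(i). The function $x\mapsto(\lambda^2+\Omega(x))/x$ is decreasing and $r\le V_\lambda(t_n)$. So \eqref{eq:lip} and the concavity of $\Omega$ give
\begin{equation}\label{eq:memory}
\Big|\frac{\eps V(t_n,t_n-\tau)}r-1\Big|\le Cb_n\tau,\qquad 0\le\tau\le t_n .
\end{equation}
Since $V(t_n,0)=0$, this also shows that $b_nt_n\ge c$.

By \eqref{eq:fourier}, $I^\eps_\lambda(t_n)=\iint\psi(k)\overline{\psi(k')}\,\mathcal T(k,k')\,dk\,dk'$, where
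\[
\mathcal T(k,k')=\frac1{2\pi^2}\int_0^{t_n}e^{-\alpha\tau}\,n^\eps_{t_n,t_n-\tau}(k,k')\,d\tau .
\]
As $I^\eps_\lambda$ is real, we may replace $\mathcal T$ by $\mathcal T^h(k,k')=\frac12\big(\mathcal T(k,k')+\overline{\mathcal T(k',k)}\big)$. In the same way, $\|\rho_tf'\|_r^2$ is the quadratic form in $\psi$ with kernel
\[
\mathcal S(k,k-a)=\frac1{4\pi^2}\int\hat\rho_t(j)\,\overline{\hat\rho_t(j+a)}\,w_r(k+j)\,dj .
\]
By \eqref{eq:kernel} and Lemma~\ref{lem:norms}(ii),
\begin{equation}\label{eq:dom}
|\mathcal T^h(k,k-a)|+|\mathcal S(k,k-a)|\le Cw_r(k)e^{-ca^2}.
\end{equation}
We estimate the form with kernel $\mathcal T^h-\mathcal S$ on two sets of frequencies.

\medskip\noindent\textbf{Low and high frequencies.} By \eqref{eq:psi} and dominated convergence, as $M\to\infty$,
\[
\int_{|k|\le M}\frac{|\psi|^2}{\jp k}\,dk=o(M),\qquad\int_{|k|\ge M}\frac{|\psi|^2}{|k|^3}\,dk=o(1/M).
\]
Recall that $w_r(k)\le\min(r/\jp k,|k|^{-3})$. For each fixed $L$, the integral of $|\psi|^2w_r$ outside the band $\{Lb_n\le|k|\le1/(L\lambda^2)\}$ is thus $o(rb_n)+o(\lambda^2)=o(\lambda^2+\Omega(r))$. This remains true for some sequence $L=L_n\to\infty$. Call $A_n$ the corresponding band, which may be empty. By \eqref{eq:dom} and Lemma~\ref{lem:norms}(iii), the region $k\notin A_n$ contributes $o(\lambda^2+\Omega(r))$.

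\medskip\noindent\textbf{Intermediate frequencies.} Fix $a$. Let $k=k_n\in A_n$ be a sequence of constant sign $\pm$, and put $k'=k-a$. In the integral defining $\mathcal T$, substitute $\tau=z/|k|$. The upper limit $t_n|k|\ge cL_n$ tends to infinity. For fixed $z>0$ we have $b_n\tau\to0$ and $\lambda^2/\tau\to0$. The first of these limits and \eqref{eq:memory} give
\[
\frac1{|k|}\cdot\frac{1-e^{-kk'\eps V(t_n,t_n-\tau)}}{kk'}\sim w_r(k),
\]
because $(1-e^{-yx})/(1-e^{-x})$ lies between $1$ and $y$ for all $x,y>0$. Next,
\[
kX_{t_n}-k'X_{t_n-\tau}=aX_{t_n}+k'\tau\,\frac{X_{t_n}-X_{t_n-\tau}}\tau .
\]
So the second limit and \eqref{eq:velocity} give $\phi_{t_n,t_n-\tau}(k,k')\to\phi_\infty(a,\pm z)$, where
\[
\phi_\infty(a,z)=\iint e^{i(ax+zy)}p_t(x,y)\,dx\,dy .
\]
After division by $w_r(k)$, the integrand is dominated by $Ce^{-cz^2}$, by \eqref{eq:kernel}. Hence
\[
\frac{\mathcal T(k,k')}{w_r(k)}\to\frac1{2\pi^2}\int_0^\infty\phi_\infty(a,\pm z)\,dz .
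\]
Exchanging $k$ and $k'$ and conjugating gives the same limit with $\mp z$ in place of $\pm z$. By Fourier inversion in $y$,
\[
\frac{\mathcal T^h(k,k')}{w_r(k)}\to\frac1{4\pi^2}\int_\R\phi_\infty(a,z)\,dz=\frac1{2\pi}\int e^{iax}p_t(x,0)\,dx .
\]
On the other hand, Lemma~\ref{lem:norms}(ii) and Parseval's identity give
\[
\frac{\mathcal S(k,k')}{w_r(k)}\to\frac1{4\pi^2}\int\hat\rho_t(j)\,\overline{\hat\rho_t(j+a)}\,dj=\frac1{2\pi}\int e^{iax}\rho_t(x)^2\,dx .
\]
The two limits are equal. The argument applies along every subsequence, so
\[
\kappa_n(a)=\sup_{k\in A_n}\frac{|(\mathcal T^h-\mathcal S)(k,k-a)|}{w_r(k)}
\]
tends to $0$ for each $a$, with the convention $\sup\emptyset=0$. It is dominated by $Ce^{-ca^2}$. By Lemma~\ref{lem:norms}(iii), the region $k\in A_n$ contributes $o(\Omega(r))$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
Put $\Theta_\lambda(x)=\int_0^x(\lambda^2+\Omega(r))^{-1}dr$.

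\medskip\noindent\textbf{Upper bounds.} By \eqref{eq:dotV}, $V^*_\lambda(t)\le y(t):=C\int_0^t(\lambda^2+\Omega(V^*_\lambda(s)))\,ds$. Then $\dot y\le C(\lambda^2+\Omega(y))$, whence
\begin{equation}\label{eq:bihari}
\Theta_\lambda(V^*_\lambda(t))\le Ct,\qquad 0\le t\le T,\quad 0<\lambda\le1 .
\end{equation}
This proves the upper bound in (a). Under \eqref{eq:osgood}, $\Theta_\lambda(x)\to\infty$ for each $x>0$, so $V^*_\lambda(T)\to0$.

If $f\in\Hloc$, then $\Omega(r)\le Cr$. So \eqref{eq:osgood} holds and \eqref{eq:bihari} gives $V_\lambda(t)\le C\lambda^2t$. The lower bounds in (a) and (c) follow from \eqref{eq:trivial}. For the rest of the proof we assume that $f\notin\Hloc$.

\medskip\noindent\textbf{The lower bound in (a).} There are $c,r_0,\lambda_0>0$ such that
\begin{equation}\label{eq:record}
\dot V_\lambda(t)\ge c\big(\lambda^2+\Omega(V_\lambda(t))\big)
\end{equation}
whenever $\lambda\le\lambda_0$, $t>0$ and $V_\lambda(t)=V^*_\lambda(t)\le r_0$. Otherwise we could find sequences as in Proposition~\ref{prop:key}, with $\eps_n=1$, along which $\dot V_{\lambda_n}(t_n)\le n^{-1}(\lambda_n^2+\Omega(r_n))$. But $r_n=o(\Omega(r_n))$, so that proposition and \eqref{eq:ode} give
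\begin{equation}\label{eq:law}
\dot V_{\lambda_n}(t_n)=\lambda_n^2+\sigma^2\|\rho_tf'\|_{r_n}^2+o\big(\lambda_n^2+\Omega(r_n)\big),
\end{equation}
and Lemma~\ref{lem:norms}(iv) yields a contradiction.

The function $V_\lambda$ is $C^1$ and $\dot V_\lambda(0)=\lambda^2>0$. At the first zero of $\dot V_\lambda$, if there is one, we have $V_\lambda=V^*_\lambda$, and therefore $V_\lambda>r_0$. So $V_\lambda$ increases and satisfies \eqref{eq:record} as long as $V^*_\lambda\le r_0$. Integrating \eqref{eq:record} proves (a).

\medskip\noindent\textbf{The second alternative in (b).} Suppose that \eqref{eq:osgood} fails, and that $V_{\lambda_n}(t)\to0$ for some $t\in(0,T]$ and some $\lambda_n\to0$. The functions $V_\lambda$ are uniformly Lipschitz, so we may assume that $V_{\lambda_n}$ converges uniformly to a function $V_\infty$. By (a), $V_\infty$ does not vanish identically on $[0,t]$.

We first show that, for all $\lambda$ and all $\eps\in(0,1]$,
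\begin{equation}\label{eq:monotone}
V_\lambda(t)\ge\sigma^2\int_0^te^{-2\alpha(t-u)}I^\eps_\lambda(u)\,du .
\end{equation}
The two trials of the finite network are conditionally i.i.d. By Proposition~\ref{prop:two}, $\E[\varphi(X)\varphi(\bar X)]\ge0$ for all bounded continuous $\varphi$, and then for affine $\varphi$ by truncation. So $\cov(X_u,\bar X_s)$ is a covariance. Hence $(X,\bar X)$ has the law of $(U+S,U+S')$, where $U,S,S'$ are independent Gaussian processes and $S,S'$ are centred with covariance $V(\cdot,\cdot)$. Let $\Xi(x)=\int_0^te^{\alpha u}f(x_u)\,du$. Then
\[
\int_0^te^{2\alpha u}I^\eps_\lambda(u)\,du=\E\var\big(\Xi(U+\sqrt{1-\eps}\,S+\sqrt\eps\,S')\,\big|\,U,S\big).
\]
The right hand side can only increase if we condition on $U$ alone, and it then equals its value for $\eps=1$. With \eqref{eq:V}, this proves \eqref{eq:monotone}.

Since $\Omega(r)/\sqrt r\to0$, this ratio attains its maximum on every interval $(0,\delta]$. So there are arbitrarily small $\eps$ such that
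\begin{equation}\label{eq:good}
\Omega(x\eps)\le\sqrt x\,\Omega(\eps),\qquad 0<x\le1 .
\end{equation}
Choose $\eps_n\to0$ among them, so slowly that $\lambda_n^2+V_{\lambda_n}(t)=o(\Omega(\eps_n))$. Put
\[
g_n(u)=I^{\eps_n}_{\lambda_n}(u)/\Omega(\eps_n).
\]
We have $|V(u,s)|\le\sqrt{RV_{\lambda_n}(u)}$. By \eqref{eq:upper} and concavity, the $g_n$ are uniformly bounded. By \eqref{eq:upper} and \eqref{eq:good}, $g_n(u)\to0$ where $V_\infty(u)=0$. Where $V_\infty(u)>0$, Proposition~\ref{prop:key} applies with $t_n=u$ and $r_n\asymp\eps_n$, and Lemma~\ref{lem:norms}(iv) gives $\liminf g_n(u)>0$. Fatou's lemma and \eqref{eq:monotone} now yield
\[
\liminf_n V_{\lambda_n}(t)/\Omega(\eps_n)>0,
\]
which contradicts the choice of $\eps_n$.

\medskip\noindent\textbf{The second alternative in (c).} If \eqref{eq:osgood} fails, it follows from (b). If \eqref{eq:osgood} holds, then (a) applies on all of $[0,T]$ for small $\lambda$. For every $L$,
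\[
\Theta_\lambda(L\lambda^2)=\int_0^L\frac{dx}{1+\Omega(x\lambda^2)/\lambda^2}\longrightarrow0
\]
by Lemma~\ref{lem:norms}(i). Since $\Theta_\lambda(V_\lambda(t))\ge ct$, we get $V_\lambda(t)>L\lambda^2$ for small $\lambda$.\qed

\section{Special cases}\label{sec:special}

\subsection{Functions with jumps: proof of Theorem~\ref{thm:bv}}
For each $s$, $\nu=\rho_sf'$ is a finite measure. Wiener's lemma \cite[Chapter VI]{K} states that, as $M\to\infty$,
\[
\frac1{2M}\int_{-M}^M|\hat\nu(k)|^2dk\longrightarrow\sum_x\nu(\{x\})^2=\Gamma(s)/\sigma^2 .
\]
An integration by parts gives
\[
\int_{1\le|k|\le M}\frac{|\hat\nu(k)|^2}{|k|}\,dk=\big(2\Gamma(s)/\sigma^2+o(1)\big)\log M .
\]
The function $\hat\nu$ is bounded, and the $L^1$ distance between $w_r$ and $r|k|^{-1}\mathbf 1_{\{1\le|k|\le r^{-1/2}\}}$ is $O(r)$. Therefore
\begin{equation}\label{eq:wiener}
\sigma^2\|\rho_sf'\|_r^2=(\Gamma(s)+o(1))\,r\log(1/r),\qquad r\to0 .
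\end{equation}
If $f\in\Hloc$, the left hand side is $O(r)$. Then $\Gamma=0$ and the result follows from Theorem~\ref{thm:main}(c).

Assume now that $f\notin\Hloc$. By \eqref{eq:wiener} and Lemma~\ref{lem:norms}(iv), $\Omega(r)\le Cr\log(1/r)$ for small $r$. So \eqref{eq:osgood} holds and $V^*_\lambda(T)\to0$. By the proof of Theorem~\ref{thm:main}(a), $V_\lambda=V^*_\lambda$ on $[0,T]$ for small $\lambda$. Put $y_\lambda=-\log(\lambda^2+V_\lambda)$, so that
\[
-\frac{\dot y_\lambda}{y_\lambda}=\frac{\dot V_\lambda}{(\lambda^2+V_\lambda)\,y_\lambda}.
\]
This ratio is uniformly bounded for small $\lambda$, by \eqref{eq:dotV}. For fixed $s>0$ we have $V_\lambda(s)/\lambda^2\to\infty$, so \eqref{eq:law} and \eqref{eq:wiener} show that the ratio tends to $\Gamma(s)$. Dominated convergence gives
\[
\frac{y_\lambda(t)}{y_\lambda(0)}\longrightarrow\exp\Big(-\int_0^t\Gamma(s)\,ds\Big).
\]
Since $y_\lambda(0)=-\log\lambda^2$ and $y_\lambda(t)\sim-\log V_\lambda(t)$, the theorem follows.\qed

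\subsection{The special case $f={\rm sign}$}
Suppose that $\mu_0$ is centred. By uniqueness the solution of \eqref{eq:mf1} is symmetric, so $m_0=0$ for every $J$. Let $q(t)=\E X_t^2$ for $\lambda=0$. Then $\E G_t^2=\sigma^2$ and $\E[X_tG_t]=\alpha q(t)+\dot q(t)/2$. The only jump of $f$ is at $0$ and has size $2$, so
\[
\Gamma(t)=\frac{2\sigma^2}{\pi\sqrt{\sigma^2q(t)-(\alpha q(t)+\dot q(t)/2)^2}} .
\]
We have $\E[X_0G_0]=0$ and $q(t)\le v_0+\sigma^2/\alpha^2$. The exponent of Theorem~\ref{thm:bv} therefore satisfies
\[
\theta(t)=1-\frac{2\sigma t}{\pi\sqrt{v_0}}+o(t)\quad(t\to0),\qquad 0<\theta(t)\le\exp\Big(-\frac{2\sigma t}{\pi\sqrt{v_0+\sigma^2/\alpha^2}}\Big).
\]
Thus two trials of a network of sign neurons agree in the small noise limit at every fixed time. The exponent of their agreement decays at least exponentially with time, for every $\sigma>0$.

\subsection{H\"older functions: proof of Corollary~\ref{cor:holder}}
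Let $e_n$ be the integral of $|\psi|^2$ over the shell $2^{n-1/2}\le|k|<2^{n+1/2}$. By \eqref{eq:w} and Lemma~\ref{lem:norms}(i), for $r\le1$,
\begin{equation}\label{eq:dyadic}
\Omega(r)\asymp r+\sum_{n\ge1}2^{-n}e_n\min(r,4^{-n}).
\end{equation}
If $f$ is $\frac12$-H\"older and satisfies (H2), then $\int(f(x+h)-f(x))^2dx\le C|h|$ for $|h|\le1$. Plancherel's identity with $h=2^{-n}$ gives $e_n\le C2^n$. Hence $\Omega(r)\le Cr\log(1/r)$ for small $r$, and \eqref{eq:osgood} holds.

For $0<\beta<\frac12$, take a nonzero $\chi_0\in C_c^\infty$ and set
\[
f(x)=\tanh x+\chi_0(x)\sum_{n\ge1}2^{-\beta n}\cos(2^nx).
\]
The Weierstrass series is $\beta$-H\"older, and $f$ satisfies (H1) and (H2). On the $n$th shell, the Fourier transforms of $\tanh'$ and of the sum of all terms other than the $n$th decay faster than any power of $2^{-n}$. So $e_n\asymp2^{(2-2\beta)n}$ for large $n$, and \eqref{eq:dyadic} gives $\Omega(r)\asymp r^{1/2+\beta}$.

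For $x\le1$, $\Theta_\lambda(x)$ therefore increases, as $\lambda\downarrow0$, to a quantity comparable to $x^{1/2-\beta}$. For small $t$, \eqref{eq:bihari} gives $\limsup_{\lambda\to0}V^*_\lambda(t)\le Ct^{2/(1-2\beta)}<r_0$. The lower bound then follows from Theorem~\ref{thm:main}(a).\qed

\end{document}
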